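# An Exact LMI for the Wasserstein-Speed Gain in Stochastic $\mathcal W_\infty$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic $\mathcal W_\infty$ control bounds a Sobolev norm of the expected state. A disturbance that reacts to the noise also deforms the state distribution, and this paper asks how fast that distribution can be made to move. For a stable linear Itô system started in a nondegenerate stationary law, the gain from disturbance to Wasserstein speed is given exactly by the bounded-real LMI, with the storage matrix restricted to multiples of the inverse stationary covariance. If the disturbance matrix is nonzero, this gain is finite if and only if the noise has full rank. The same LMI is exact for nonlinear port-Hamiltonian diffusions with a constant nonsingular structure matrix and a superlinear Hamiltonian with bounded Hessian. For controllable and detectable linear plants with full-rank noises, we characterize when linear output feedback with dither can meet joint bounds on the speed gain of the closed-loop law and on the stationary variance.

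**Keywords:** Stochastic Control, Robust Control, $\mathcal W_\infty$ Control, Wasserstein Distance, Dynamic Output Feedback.

## 1. Introduction

Sobolev performance measures penalize a cost variable together with its rate of change. They were introduced into robust control by Aliyu and Boukas (2011) and developed in weighted spaces by Cardoso et al. (2021). Since Itô sample paths have no derivative, Cardoso and Raffo (2026) apply the measure to the expected state. They allow disturbances adapted to the noise, and they synthesize controllers through linear matrix inequalities (LMIs).

An adapted disturbance, however, can leave the mean at rest while it moves the variance or the tails. The law of the state records these effects, and its rate of change can be measured by its speed in the Wasserstein metric. This raises a question: what is the gain from the disturbance to the speed of the law, and does the gain of the mean control it?

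The closest result concerns gradient systems with isotropic noise. For these, expanding the Dawson–Gärtner rate functional bounds the squared speed by the disturbance energy, up to an entropy difference (Duong et al., 2013; Erbar et al., 2015). For nongradient forces, Dechant et al. (2022) bound the squared speed from below by a Fisher information. Distributional input-to-state stability estimates the Wasserstein distance rather than the speed (Pascual and Martínez, 2026; Kim et al., 2026). For linear drifts, the $\mathcal L_2$ decay of the undisturbed law is exactly that of the mean (Arnold et al., 2022), which might suggest that the mean is also the worst case here. We show that it is not. To our knowledge, the exact speed gain has not been determined outside the gradient case.

This paper makes three contributions:

(i) It computes the speed gain for stationary linear systems, and for the nonlinear systems of Assumption 1, by a single LMI (Theorem 1).

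(ii) It shows that, for linear systems, this gain is independent of the noise intensity and, in dimension at least two, can exceed the gain of the mean by any factor (Corollary 1).

(iii) It gives necessary and sufficient synthesis conditions for linear plants with full-rank noise. These concern the plant-state law under state feedback, and the joint law of plant and controller under dithered output feedback (Section 4).

**Notation and definitions.** A prime denotes transposition, $*$ a block implied by symmetry, and $\mathcal E$ expectation. We write $|x|_\Gamma^2=x'\Gamma x$, and matrix norms are spectral norms. Brownian motions are standard and mutually independent with respect to a filtration $\{\mathcal F_t\}$. A disturbance is a progressively measurable process with $\|w\|^2\triangleq\mathcal E\int_0^\infty|w|^2dt<\infty$. The squared Wasserstein distance $d_\Gamma^2(\mu,\nu)$ is the infimum of $\mathcal E|X-Y|_\Gamma^2$ over $X\sim\mu$, $Y\sim\nu$. Relative entropy is $H(\rho|\pi)=\int\rho\log(\rho/\pi)$. The weights $\Gamma_0,\Gamma_1$ are positive definite.

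## 2. Preliminaries

Consider the system in $\mathbb R^n$

$$\mathcal P_1:\quad dx=(Ax+Dw)\,dt+E\,dm,\qquad x(0)\sim\pi=\mathcal N(0,\Sigma),$$

where $A$ is Hurwitz, $D\ne0$, $Q=EE'$, and the solution of $A\Sigma+\Sigma A'+Q=0$ is positive definite. With $z=\mathcal Ex$, the gain $\gamma_{\mathcal W}$ of Cardoso and Raffo (2026), for this initial law, is the least $\gamma$ such that

$$\int_0^\infty\big(|z|^2_{\Gamma_0}+|\dot z|^2_{\Gamma_1}\big)dt\le\gamma^2\|w\|^2\quad\text{for all }w. \tag{1}$$

Let $\gamma_{\rm mean}$ be the gain of the derivative term alone. By the bounded real lemma, $\gamma>\gamma_{\rm mean}$ if and only if the quadratic form

$$|Ax+Dw|^2_{\Gamma_1}+2x'P(Ax+Dw)-\gamma^2|w|^2 \tag{2}$$

is negative definite for some $P>0$.

Let $\mu_t$ be the law of $x(t)$. The counterpart of the derivative term in (1) is the action

$$\mathcal A(\mu)\triangleq\sup_{0\le t_0<\dots<t_N}\ \sum_{k=1}^N\frac{d^2_{\Gamma_1}(\mu_{t_{k-1}},\mu_{t_k})}{t_k-t_{k-1}}. \tag{3}$$

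When finite, it is the integral of the squared Wasserstein speed. It dominates $\int|\tfrac d{dt}\mathcal E h(x)|^2dt$ for every cost variable $h$ that is 1-Lipschitz for $|\cdot|_{\Gamma_1}$. The **speed gain** $\gamma_{\rm law}\in[0,\infty]$ is the least $\gamma$ such that

$$\mathcal A(\mu)\le\gamma^2\|w\|^2\quad\text{for all }w. \tag{4}$$

For deterministic $w$, the law $\mu_t$ is a translate of $\pi$ and $\mathcal A(\mu)=\int|\dot z|_{\Gamma_1}^2dt$. Hence $\gamma_{\rm law}\ge\gamma_{\rm mean}$.

Two known results will be used.

*Continuity equation* (Ambrosio et al., 2008, Theorem 8.3.1). Suppose a narrowly continuous curve of laws with finite second moments solves $\partial_t\rho+\nabla\cdot(\rho v)=0$, with $v\in\mathcal L_2(\rho_t\,dt)$. Then

$$d_\Gamma^2(\rho_s,\rho_t)\le(t-s)\int_s^t\!\!\int|v|_\Gamma^2\,\rho. \tag{5}$$

*S-lemma* (Pólik and Terlaky, 2007). Let $F$ and $G$ be real quadratic forms, with $G$ positive somewhere. If $F\le0$ wherever $G\ge0$, then $F+\lambda G\le0$ for some $\lambda\ge0$.

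## 3. Speed Gain of the State Distribution

The analysis applies to the port-Hamiltonian diffusion

$$\mathcal P_2:\quad dx=\big(M\nabla U(x)+Dw\big)dt+E\,dm,\qquad x(0)\sim\pi=e^{-U}.$$

**Assumption 1.** The matrix $M$ is nonsingular, $D\neq0$, and $M+M'=-Q$ with $Q=EE'$. The function $U$ is $C^2$, with $\|\nabla^2U\|\le L$, $\int e^{-U}=1$, and $U(x)/|x|\to\infty$ as $|x|\to\infty$.

Convexity of $U$ is not required. The drift is Lipschitz and $\pi$ solves the stationary Fokker–Planck equation, so $\pi$ is invariant when $w=0$. System $\mathcal P_1$ is the case $M=A\Sigma$, $U=\frac12x'\Sigma^{-1}x+\text{const}$. Define

$$\Phi_{\lambda,\gamma}(g,w)\triangleq|Mg+Dw|_{\Gamma_1}^2+2\lambda g'(Mg+Dw)-\gamma^2|w|^2 .$$

The first lemma uses relative entropy as a storage function, as in the gradient case. It also uses the known device of absorbing the rotational drift into a nonsymmetric diffusion matrix (see Arnold and Erb, 2014).

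**Lemma 1.** *Under Assumption 1, suppose that $\Phi_{\lambda_0,\gamma_0}\le0$ for some $\lambda_0,\gamma_0\ge0$. Then $Q>0$, and for each $\gamma>\gamma_0$ there is $\lambda>0$ making $\Phi_{\lambda,\gamma}$ negative definite. Moreover, $\gamma_{\rm law}\le\gamma_0$.*

**Proof.** Setting $w=0$ gives $M'\Gamma_1M\le\lambda_0Q$, so $Q>0$. Since

$$2g'(Mg+Dw)\le-\tfrac12g'Qg+2|Q^{-1/2}Dw|^2,$$

any $\lambda$ slightly larger than $\lambda_0$ makes $\Phi_{\lambda,\gamma}$ negative definite. Choose $c>0$ with $\Phi_{\lambda,\gamma}\le-c|g|^2$. Fix a disturbance $w$ and a finite horizon $\tau$.

*Regularization.* Let $Y_t=x(t)+\epsilon Z$, where $Z$ is an independent standard Gaussian vector. Its density is $\rho_t(y)=\mathcal E\,k(y-x(t))$, where $k$ is the density of $\epsilon Z$. Put

$$g_t=\nabla\log(\rho_t/\pi),\qquad b_t(y)=\mathcal E\{w(t)\,|\,Y_t=y\},$$

$$e_t(y)=\mathcal E\{\nabla U(x(t))-\nabla U(Y_t)\,|\,Y_t=y\}.$$

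Itô's formula for $k(y-x(t))$ gives, for almost every $t$,

$$\partial_t\rho=\tfrac12\operatorname{tr}(Q\nabla^2\rho)-\nabla\cdot\big(\rho\,(M\nabla U+Me+Db)\big).$$

Because $\nabla\cdot(M\nabla\rho)=-\frac12\operatorname{tr}(Q\nabla^2\rho)$, this is the continuity equation with velocity

$$v=Mg+Db+Me.$$

By Jensen's inequality, $\int|b_t|^2\rho_t\le\mathcal E|w(t)|^2$ and $\int|e_t|^2\rho_t\le nL^2\epsilon^2$. Also, $\nabla\log\rho_t(Y_t)=-\epsilon^{-1}\mathcal E\{Z|Y_t\}$, and $\mathcal E|x(t)|^2$ is bounded on $[0,\tau]$. Thus $g$ and $v$ belong to $\mathcal L_2(\rho_t\,dt)$ on $[0,\tau]$.

*Entropy balance.* We have $\rho_t\le\max k$ and $\log\rho_t(y)\ge\mathcal E\log k(y-x(t))$. Therefore $|\log(\rho_t/\pi)|\le C(1+|y|^2)$ on $[0,\tau]$, with $C$ depending on $\epsilon$.

Multiply the continuity equation by $\chi(y/\ell)\log(\rho/\pi)$, where $\chi$ is smooth, compactly supported and equal to one on the unit ball, and integrate by parts. The term containing $\nabla\chi$ is at most a constant times $\int_0^\tau\int_{|y|\ge\ell}|y||v|\rho$, which vanishes as $\ell\to\infty$. Hence

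$$\int_0^\tau\!\!\int g'v\,\rho=H(\rho_\tau|\pi)-H(\rho_0|\pi)\ge-\tfrac12nL\epsilon^2. \tag{6}$$

The last step uses convexity of entropy, which gives $H(\rho_0|\pi)\le\mathcal E\{U(x(0)+\epsilon Z)-U(x(0))\}\le nL\epsilon^2/2$.

*Dissipation.* From $\Phi_{\lambda,\gamma}(g,b)\le-c|g|^2$ and Young's inequality,

$$|v-Me|^2_{\Gamma_1}+2\lambda g'v\le\gamma^2|b|^2+\lambda^2|Me|^2/c .$$

Integrating and using (6), we obtain

$$\limsup_{\epsilon\to0}\int_0^\tau\!\!\int|v|_{\Gamma_1}^2\rho\le\gamma^2\|w\|^2.$$

Since $d_{\Gamma_1}(\rho_t,\mu_t)=O(\epsilon)$, inequality (5) bounds every sum in (3) with $t_N\le\tau$ by $\gamma^2\|w\|^2$. Let $\tau\to\infty$ and $\gamma\downarrow\gamma_0$. ∎

Fixing the storage function usually makes a bound conservative. The next lemma shows that nothing is lost here. The disturbance acts only when the noise has already carried the state far into the tail. It then pushes that packet of probability into a region where the stationary density is negligible by comparison, so the whole motion of the packet counts toward the action.

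**Lemma 2.** *Under Assumption 1, let $v=M\xi+D\omega$ satisfy $\xi'v>0$. Then $|v|_{\Gamma_1}\le\gamma_{\rm law}|\omega|$.*

**Proof.** Note that $\omega\ne0$, since $\xi'M\xi\le0$. All balls below refer to $|\cdot|_{\Gamma_1}$. Put $k_0=|v|_{\Gamma_1}|\xi|_{\Gamma_1^{-1}}/\xi'v$. Fix an integer $N>k_0$, set $h=|v|_{\Gamma_1}/N$, and fix $0<\epsilon<h/4$.

For $r>0$, let $x_r$ minimize $U(x)-r\xi'x$, so that $\nabla U(x_r)=r\xi$. Define

$$G=\{|x(0)-x_r|_{\Gamma_1}\le\epsilon\},\qquad p=\mathbb P(G),\qquad w(t)=r\omega\,\mathbf 1_G\mathbf 1_{[0,1/r]}(t).$$

Then $\|w\|^2=pr|\omega|^2$. We need two facts as $r\to\infty$.

First, on $G$ the process $y_s=x(s/r)-x_r$ satisfies, for $s\le1$,

$$y_s=y_0+sv+\frac1r\int_0^sM\big(\nabla U(x_r+y_\sigma)-\nabla U(x_r)\big)d\sigma+E\,m(s/r).$$

The Brownian motion is independent of $G$, so Gronwall's inequality gives

$$\sup_{s\le1}|y_s-y_0-sv|\to0\quad\text{in }\mathbb P(\cdot\,|G)\text{-probability}. \tag{7}$$

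Second, $|U(x_r+y)-U(x_r)-r\xi'y|\le L|y|^2/2$. Integrating over the half of the $\epsilon$-ball where $\xi'y\le0$ shows that $p\ge c\,e^{-U(x_r)}$, with $c>0$ independent of $r$. The same expansion then gives

$$\pi(x_r+B)=o(p)\quad\text{for every compact }B\subset\{y:\xi'y>0\}. \tag{8}$$

Let $t_k=k/(Nr)$. Let $B_k$ be the open ball of radius $2\epsilon$, and $B_k^+$ the closed ball of radius $h-2\epsilon$, both centered at $kv/N$. By (7),

$$\mu_{t_k}(x_r+B_k)\ge p\,(1-o(1)).$$

For $k_0\le k\le N$, the ball $B_k^+$ lies in $\{\xi'y>0\}$ and is disjoint from $B_{k-1}$. Off $G$, the state coincides with the undisturbed state, whose law is $\pi$. Hence (7) and (8) give

$$\mu_{t_{k-1}}(x_r+B_k^+)\le o(p)+\pi(x_r+B^+_k)=o(p).$$

Every coupling of $\mu_{t_{k-1}}$ and $\mu_{t_k}$ must therefore move mass $p(1-o(1))$ over a distance of at least $h-4\epsilon$. Summing over $k$,

$$\mathcal A(\mu)\ge(N-k_0)\,Nr\,p\,(h-4\epsilon)^2(1-o(1)).$$

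Divide by $\|w\|^2$, and let $r\to\infty$, then $\epsilon\to0$, then $N\to\infty$. ∎

The two lemmas yield the main result.

**Theorem 1.** *Under Assumption 1, the following are equivalent for $0\le\gamma<\infty$:*

(a) $\gamma_{\rm law}\le\gamma$.

(b) $|Mg+Dw|_{\Gamma_1}\le\gamma|w|$ *whenever* $g'(Mg+Dw)\ge0$.

(c) *For some $\lambda\ge0$,*

$$\begin{bmatrix}-\lambda Q&*&*\\ \lambda D'&-\gamma^2I&*\\ M&D&-\Gamma_1^{-1}\end{bmatrix}\le0. \tag{9}$$

*In particular, $\gamma_{\rm law}$ does not depend on $U$. It is finite if and only if $Q>0$, and in that case*

$$\kappa\le\gamma_{\rm law}\le2\kappa,\qquad\kappa\triangleq\|\Gamma_1^{1/2}MQ^{-1/2}\|\,\|Q^{-1/2}D\|. \tag{10}$$

*If, in addition, $DD'$ is a multiple of $Q$, then $\gamma_{\rm law}=2\kappa$.*

**Proof.** Since $D\ne0$, the form $G(g,w)=2g'(Mg+Dw)$ is positive at some point $\zeta_0$. If $G(\zeta)=0$, then $G$ is positive at one of $\zeta\pm\epsilon\zeta_0$. So $\{G\ge0\}$ is the closure of $\{G>0\}$, and Lemma 2 gives (a)⇒(b).

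By a Schur complement, (9) is equivalent to $\Phi_{\lambda,\gamma}\le0$. The S-lemma gives (b)⇒(c). Lemma 1 gives (c)⇒(a) and shows that a finite gain requires $Q>0$.

Now let $Q>0$, and put $a=Q^{-1/2}Dw$ and $\eta=Q^{1/2}g-a$. Using $M+Q=-M'$,

$$G=|a|^2-|\eta|^2,\qquad Mg+Dw=MQ^{-1/2}\eta-M'Q^{-1/2}a .$$

The same identity gives $MQ^{-1}M'=M'Q^{-1}M$. Thus $\Gamma_1^{1/2}MQ^{-1/2}$ and $\Gamma_1^{1/2}M'Q^{-1/2}$ share their singular values and left singular vectors.

The triangle inequality now proves (b) with $\gamma=2\kappa$. For the lower bound, take a unit $w$ maximizing $|a|$, and take $\eta$ of length $|a|$ along a leading right singular vector, with the better sign. If $DD'$ is a multiple of $Q$, the maximal $|a|$ is attained in every direction, so the two terms can be aligned. ∎

**Remark 1.** The matrix $Q$ is singular exactly when some nonzero linear function of the undisturbed state has differentiable paths. Under Assumption 1, the law therefore has a finite speed gain precisely when the sample paths are rough in every direction.

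**Corollary 1.** *For the linear system $\mathcal P_1$, the following hold.*

1) *The gain $\gamma_{\rm law}$ is the least $\gamma$ for which (2) is nonpositive with $P=\lambda\Sigma^{-1}$ for some $\lambda\ge0$. It is unchanged when $E$ is multiplied by a nonzero scalar.*

2) *As $Q$ ranges over the positive definite matrices, the infimum of $\gamma_{\rm law}$ is $\gamma_{\rm mean}$. If $n\ge2$, the supremum is infinite.*

3) *If the derivative term in (1) is replaced by $\mathcal A(\mu)$, the gain becomes exactly $\bar\gamma=\max\{\gamma_{\mathcal W},\gamma_{\rm law}\}$. If $|z|^2_{\Gamma_0}$ is also replaced by $d^2_{\Gamma_0}(\mu_t,\pi)$, the gain lies in $[\bar\gamma,\sqrt2\,\bar\gamma]$.*

**Proof.** 1) Substitute $x=\Sigma g$ in $\Phi_{\lambda,\gamma}$. Scaling $E$ only scales $\Sigma$.

2) Let $\gamma>\gamma_{\rm mean}$, and let $P>0$ make (2) negative definite. Then $Q=-(AP^{-1}+P^{-1}A')$ is positive definite and gives $\Sigma=P^{-1}$, so $\gamma_{\rm law}\le\gamma$.

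For the supremum, $Q^{1/2}=-(M+M')Q^{-1/2}$ implies $\kappa\ge\frac12\|\Gamma_1^{1/2}Q^{1/2}\|\,\|Q^{-1/2}D\|$. Take $Q=I-(1-\epsilon)ee'$, where $|e|=1$ and $D'e\ne0$, and let $\epsilon\to0$.

3) Both lower bounds hold because Wasserstein distance dominates the distance between means.

For the first upper bound, a squared Wasserstein distance is the squared distance between the means plus that between the centered laws. The centered state solves $\mathcal P_1$ with disturbance $w-\mathcal Ew$. The cost is therefore at most

$$\gamma_{\mathcal W}^2\|\mathcal Ew\|^2+\gamma_{\rm law}^2\|w-\mathcal Ew\|^2\le\bar\gamma^2\|w\|^2.$$

For the second, couple $x$ with the undisturbed state. Their difference is the pathwise linear response to $w$, so $\int d^2_{\Gamma_0}(\mu_t,\pi)dt\le\gamma_{\mathcal W}^2\|w\|^2$. Add (4). ∎

**Remark 2.** Cardoso and Raffo allow an additive constant in (1). For $\mathcal P_1$, allowing one in (4) does not lower the gain. If $\gamma<\gamma_{\rm law}$, Lemma 2 supplies a pulse and a finite sum in (3) that exceeds $\gamma^2\|w\|^2$. Repeat the pulse at widely separated times, triggering it on the undisturbed state. The effect of earlier pulses decays exponentially, so the excesses add up beyond any constant.

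## 4. LMI-Based Synthesis of Controllers with a Prescribed Speed Gain

Consider the plant

$$\mathcal P_3:\quad dx=(Ax+Bu+Dw)\,dt+E_x\,dm,\qquad dy=A_yx\,dt+E_y\,d\delta,$$

with $Q=E_xE_x'>0$, $R=E_yE_y'>0$ and $D\neq0$. Closed loops start in their stationary law. We begin with the law of the plant state alone.

**Lemma 3.** *Consider any stabilizing linear time-invariant controller for which $u$ is a linear function of the closed-loop state. Let $S=\mathcal Exx'$ and $C_s=\mathcal Eux'$ be the stationary moments. Then the speed gain of the law of $x$ is at least the smallest $\gamma$ for which (9) is feasible with $M=AS+BC_s$. The state feedback $u=C_sS^{-1}x$ attains this value with the same covariance $S$.*

**Proof.** Stationarity gives $M+M'=-Q$, and $Q>0$ gives $S>0$. Repeat the proof of Lemma 2 for $x$, with $\pi=\mathcal N(0,S)$ and $x_r=rS\xi$. Estimate (8) is unchanged.

Let $\mathcal X$ be the closed-loop state. By Gaussian regression, $\mathcal X(0)$ is $\mathcal E\{\mathcal Xx'\}S^{-1}x(0)$ plus a vector independent of $x(0)$. Conditionally on $G$, it follows that $\mathcal X(s/r)/r\to\mathcal E\{\mathcal Xx'\}\xi$ in probability, uniformly in $s\le1$. Hence $(Ax+Bu)/r\to M\xi$, which gives (7). The rest of Lemma 2, and the steps (a)⇒(b)⇒(c), apply as written.

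Finally, $(A+BC_sS^{-1})S=M$. So the static loop is stable with covariance $S$, and Theorem 1 applies. ∎

If the state is measured, static feedback is thus optimal among these controllers. The least stationary variance compatible with speed gain $\gamma$ is the infimum of $\operatorname{tr}S$ subject to $S>0$, $M+M'=-Q$ and (9). This is one semidefinite program in $(S,C_s,\lambda)$.

For output feedback, consider controllers of any order,

$$\mathcal K_1:\quad dx_f=A_fx_f\,dt+B_f\,dy+E_f\,d\beta,\qquad u=C_fx_f,$$

where the Brownian motion $\beta$ is a dither. Call $\mathcal K_1$ *admissible* if the closed loop is stable and has nonsingular stationary covariance. Its *closed-loop speed gain* is that of the law of $(x,x_f)$ with weight $\operatorname{diag}(\Gamma_1,I)$. This gain bounds the speed gain of the law of $x$ from above.

**Theorem 2.** *Let $(A,B)$ be controllable and $(A,A_y)$ detectable, and let $\gamma,\nu>0$. An admissible controller with closed-loop speed gain below $\gamma$ and stationary variance $\mathcal E|x|^2<\nu$ exists if and only if there are $\lambda>0$, symmetric $S,W$, and matrices $B_s,C_s$ such that $\operatorname{tr}S<\nu$ and*

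$$\Psi_1+Q=0,\qquad\begin{bmatrix}S&I\\I&W\end{bmatrix}>0,\qquad\Theta\triangleq\Psi_2+WQW+B_sRB_s'<0, \tag{11}$$

$$\begin{bmatrix}-\lambda Q&*&*&*\\-\lambda WQ&\lambda\Psi_2&*&*\\ \lambda D'&\lambda D'W&-\gamma^2I&*\\ AS+BC_s&A&D&-\Gamma_1^{-1}\end{bmatrix}<0, \tag{12}$$

*where*

$$\Psi_1\triangleq AS+BC_s+(AS+BC_s)',\qquad\Psi_2\triangleq WA+B_sA_y+(WA+B_sA_y)'.$$

*In that case, with $T=S-W^{-1}$, one may take the controller of order $n$ given by*

$$B_f=-W^{-1}B_s,\qquad C_f=C_sT^{-1},\qquad E_f=W^{-1}(-\Theta)^{1/2},$$

$$A_f=-(B_fA_yS+TA'+C_s'B')T^{-1},$$

*with its state rescaled as $x_f\mapsto\epsilon x_f$ for a sufficiently small $\epsilon>0$.*

For fixed $\lambda$, these conditions are LMIs after a Schur complement in $\Theta$.

**Proof.** We use the change of variables of Scherer et al. (1997). Put $Q_f=B_fRB_f'+E_fE_f'$. For any $\Sigma>0$, write

$$A_c=\begin{bmatrix}A&BC_f\\B_fA_y&A_f\end{bmatrix},\qquad\mathcal R=A_c\Sigma+\Sigma A_c'+\operatorname{diag}(Q,Q_f),$$

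$$\Sigma=\begin{bmatrix}S&T\\T'&\cdot\end{bmatrix},\qquad\Sigma^{-1}=\begin{bmatrix}W&V\\V'&\cdot\end{bmatrix},\qquad\Pi=\begin{bmatrix}I&W\\0&V'\end{bmatrix},$$

and set $B_s=VB_f$, $C_s=C_fT'$. Then

$$\Sigma\Pi=\begin{bmatrix}S&I\\T'&0\end{bmatrix},\qquad\Pi'\Sigma\Pi=\begin{bmatrix}S&I\\I&W\end{bmatrix},$$

and the diagonal blocks of $\Pi'\mathcal R\Pi$ are

$$\Psi_1+Q\qquad\text{and}\qquad\Theta+VE_fE_f'V'. \tag{13}$$

Let $\Phi^0$ be the closed-loop form $\Phi_{\lambda,\gamma}$ with weight $\operatorname{diag}(\Gamma_1,0)$. If $\mathcal R=0$, substituting $g=\Pi(a,b)$ gives

$$\begin{aligned}\Phi^0={}&|(AS+BC_s)a+Ab+Dw|^2_{\Gamma_1}-\gamma^2|w|^2\\&+\lambda\big(2(a+Wb)'Dw-a'Qa-2a'QWb+b'\Psi_2b\big).\end{aligned} \tag{14}$$

This is the Schur complement of the last diagonal block in (12).

*1) Sufficiency.* Take $\Sigma=\begin{bmatrix}S&T\\T&T\end{bmatrix}>0$. Its inverse has leading block $W$ and $V=-W$, so $\Pi$ is nonsingular. The equality in (11) gives $\mathcal R_{11}=0$, and the choice of $A_f$ gives $\mathcal R_{21}=0$. By (13) and the choice of $E_f$, also $W\mathcal R_{22}W=0$. Since $Q$ and $Q_f$ are positive definite, $A_c$ is Hurwitz and $\Sigma$ is the stationary covariance.

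By (12) and (14), $\Phi^0$ is negative definite. It remains so with weight $\operatorname{diag}(\Gamma_1,\epsilon^2I)$ and a slightly smaller $\gamma$. This change of weight is the stated rescaling, and Theorem 1 applies.

*2) Necessity.* Let $\Sigma$ be the stationary covariance of the given loop. Theorem 1 and Lemma 1 provide $\lambda>0$ for which $\Phi^0$ is negative definite. By (13) and (14), the resulting point $\theta_0=(S,W,B_s,C_s)$ satisfies $\operatorname{tr}S<\nu$ and the nonstrict versions of (11) and (12). Moreover, every null vector of the matrix in (12) has the form $(a,b,0,0)$.

To obtain strict inequalities, we construct a point $\theta_1$ satisfying (11). Let $P_e>0$ be the stabilizing solution of

$$AP_e+P_eA'+Q=P_eA_y'R^{-1}A_yP_e, \tag{15}$$

put $F=-P_eA_y'R^{-1}$, and choose $K$ with $A+BK$ Hurwitz. Let $P_1$ and $T_1$ solve

$$(A+FA_y)P_1+P_1(A+FA_y)'=-I,$$

$$(A+BK)T_1+T_1(A+BK)'=-BB'-FRF'.$$

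Controllability gives $T_1>0$. For small $\eta>0$, the choice

$$S=P_e+T_1,\quad C_s=KT_1+\tfrac12B',\quad W=(P_e+\eta P_1)^{-1},\quad B_s=WF$$

satisfies (11), with $\Theta=-\eta W^2$.

At $\theta_1$, the quadratic form of (12) on $(a,b,0,0)$ equals

$$-\lambda|a+Wb|_Q^2+\lambda b'(\Psi_2+WQW)b,$$

which is negative definite. The matrix in (12) is affine in $\theta$, so Finsler's lemma shows that $(1-t)\theta_0+t\theta_1$ satisfies (12) for small $t>0$. This point also satisfies (11) by convexity, and the trace bound by continuity. ∎

**Remark 3.** For the gain of the mean, using one Lyapunov matrix for both gain and variance is conservative, and exact mixed designs can have infinite order (Megretski, 1994; Malik et al., 2024). For the speed gain, Theorem 1 forces the two matrices to be proportional, which is why Theorem 2 is exact. The dither also matters: if $E_f=0$ and the order exceeds the number of measurements, then $Q_f$ is singular and an admissible controller has infinite closed-loop speed gain.

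## 5. Illustrative Examples

First take two identical decoupled lags, with $A=-I$, $D=\Gamma_1=I$ and $E=\operatorname{diag}(\sigma_1,\sigma_2)>0$. Then $\gamma_{\rm mean}=1$, and each lag alone has speed gain one. With $v=Mg+w$, the constraint in Theorem 1(b) reads $v'Q^{-1}v\le w'Q^{-1}v$. Minimizing $|w|$ and applying the Kantorovich inequality gives

$$\gamma_{\rm law}=\max_{v\ne0}\frac{|v|\,|Q^{-1}v|}{v'Q^{-1}v}=\frac12\Big(\frac{\sigma_1}{\sigma_2}+\frac{\sigma_2}{\sigma_1}\Big).$$

Unequal noise levels alone can therefore make the gain arbitrarily large, however small both levels are.

Next consider the F-16 model used by Cardoso and Raffo (2026), with its measurement equation read as in $\mathcal P_3$:

$$A=\begin{bmatrix}0&1&0\\0&-0.87&43.22\\0&0.99&-1.34\end{bmatrix},\quad B=\begin{bmatrix}0&0\\-17.25&-1.58\\-0.17&-0.25\end{bmatrix},\quad D=\begin{bmatrix}0&0\\0.01&0\\0&0.1\end{bmatrix}.$$

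Here $x_1$ and $x_2$ are measured, $E_x=\operatorname{diag}(0.001,0.01,0.05)$, $E_y=0.1I$, $\Gamma_0=I$ and $\Gamma_1=10^{-3}I$.

The mean can be controlled well. The lower block of $B$ is invertible, so feedback of $(x_1,x_2)$ can remove $x_2$ from the third equation and place the other two poles at $-k$. As $k\to\infty$, the gain $\gamma_{\mathcal W}$ tends to $0.1/1.34$. Adding a fast low-pass filter gives a controller $\mathcal K_1$ with $\gamma_{\mathcal W}<0.08$.

For the law, take any stabilizing $\mathcal K_1$. The first row of the dynamics gives $M_{12}=S_{22}$ in Lemma 3, so $M_{21}=-S_{22}$. Since $\|Q^{-1/2}D\|=2$, inequality (10) bounds the speed gain of the law of $x$ below by $2\sqrt{1000}\,S_{22}$. Also, $S$ dominates the Kalman error covariance $P_e$.

The matrix $A$ has an eigenvalue $\alpha>5.44$, with an eigenvector $q$ satisfying $q_1=1/\alpha$ and $q_2=1$. Multiplying (15) by $q'P_e^{-1}$ and $P_e^{-1}q$ gives $2\alpha\,q'P_e^{-1}q\le100(1+\alpha^{-2})$. By the Cauchy–Schwarz inequality,

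$$S_{22}\ge(P_e)_{22}\ge\frac1{q'P_e^{-1}q}>0.105 .$$

Thus every stabilizing $\mathcal K_1$, of any order, has a plant-state speed gain above $6.6$. This is more than eighty times the gain achievable for the mean.

## 6. Conclusion

This paper extended the derivative term of the stochastic $\mathcal W_\infty$ criterion from the mean of the state to its law. Under Assumption 1, relative entropy is an optimal storage function for this term, and rare pulses show that the resulting LMI is exact. For linear plants with full-rank noise, this gives exact synthesis conditions for the plant-state law under state feedback and for the closed-loop law under dithered output feedback.

Two quantities were only bounded: the gain when both terms of the Sobolev norm use the Wasserstein metric, and the speed gain of the plant state alone under dynamic output feedback. Their exact values, and the case of state-dependent noise, remain open.

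## References

Aliyu, M.D.S. and Boukas, E.K. (2011). Extending nonlinear $\mathcal H_2$, $\mathcal H_\infty$ optimisation to $\mathcal W_{1,2}$, $\mathcal W_{1,\infty}$ spaces, part I. *Int. J. Systems Science*, 42(5), 889–906.

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Arnold, A. and Erb, J. (2014). Sharp entropy decay for hypocoercive and non-symmetric Fokker–Planck equations with linear drift. arXiv:1409.5425.

Arnold, A., Schmeiser, C., and Signorello, B. (2022). Propagator norm and sharp decay estimates for Fokker–Planck equations with linear drift. *Commun. Math. Sci.*, 20(4).

Cardoso, D.N., Esteban, S.R., and Raffo, G.V. (2021). A robust optimal control approach in the weighted Sobolev space for underactuated mechanical systems. *Automatica*, 125.

Cardoso, D.N. and Raffo, G.V. (2026). Stochastic robust linear $\mathcal W_\infty$ control via dynamic output feedback. arXiv:2608.17910.

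Dechant, A., Sasa, S., and Ito, S. (2022). Geometric decomposition of entropy production into excess, housekeeping and coupling parts. arXiv:2202.04331.

Duong, M.H., Laschos, V., and Renger, M. (2013). Wasserstein gradient flows from large deviations of many-particle limits. *ESAIM: COCV*, 19(4), 1166–1188.

Erbar, M., Maas, J., and Renger, M. (2015). From large deviations to Wasserstein gradient flows in multiple dimensions. arXiv:1505.05712.

Kim, M., Ibrahim, J.D., and Chung, S.-J. (2026). Intrinsic contraction theory and stabilization of probability measures on the Wasserstein space. arXiv:2610.14164.

Malik, V., Kargin, T., Hajar, J., and Hassibi, B. (2024). Optimal infinite-horizon mixed $H_2/H_\infty$ control. arXiv:2409.20020.

Megretski, A. (1994). On the order of optimal controllers in the mixed $H_2/H_\infty$ control. *Proc. 33rd IEEE Conf. Decision and Control*.

Pascual, G. and Martínez, S. (2026). Input-to-state stability of gradient flows in distributional space. arXiv:2603.28910.

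Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma. *SIAM Review*, 49(3), 371–418.

Scherer, C., Gahinet, P., and Chilali, M. (1997). Multiobjective output-feedback control via LMI optimization. *IEEE Trans. Automatic Control*, 42(7), 896–911.
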